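# A LOWER BOUND FOR AFFINE LEAST-ELEMENT REPRESENTATIONS OF THE FEASIBLE SETS OF LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The least-element theory of Cottle and Pang represents the feasible sets of certain linear complementarity problems by means of polyhedral meet semi-sublattices. The representing map is linear for hidden Z-matrices and projective under Mangasarian's more general conditions. We show that polynomially many auxiliary variables cannot replace the projective map. For $n=2\cdot4^k$, we give an explicit problem of order $n$ which satisfies Mangasarian's conditions and whose feasible set is a projective image of a semi-sublattice of $R^n$ defined by $2n$ inequalities. Every convex meet semi-sublattice which maps affinely onto this feasible set needs $\exp(\Omega(n^{1/6}/\log^{1/3}n))$ variables, however many constraints it has. For fixed $\delta>0$, even approximating the feasible set within a factor $n^{1/4-\delta}$ needs $\exp(n^{\Omega(1)})$ variables. A similar bound follows for extended formulations with two variables per inequality.

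AMS Subject Classifications: 06A12, 52B12, 90C05, 90C33

Key Words: Linear complementarity, Least elements, Z-matrices, Extended formulations

## 1. INTRODUCTION

Given an $n$-vector $q$ and an $n\times n$ matrix $M$, the linear complementarity problem $(q,M)$ asks for a point $x$ of the feasible set
$$F(q,M)=\{x\in R^n: x\ge0,\ q+Mx\ge0\}$$
at which $x^T(q+Mx)=0$. Mangasarian [12], [13] showed that a single linear program solves a feasible problem whenever

$$MX=Y+qc^T \tag{M1}$$
$$r^TX+s^TY>0 \tag{C2}$$

hold for some non-negative vectors $c,r,s$ and some Z-matrices $X,Y$ (square matrices with no positive entry off the diagonal). The matrices $M$ for which one may take $c=0$ form the class $\mathcal C$ of hidden Z-matrices.

Cottle and Pang [4], [5] explained this result by order theory. A set $L\subseteq R^N$ is a *meet semi-sublattice* if it contains the componentwise minimum, or *meet*, of any two of its points. We shall need the following facts from their work.

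**Proposition 1.1** ([5], Proposition 2.9). *If each row of $G$ has at most one positive entry, then $\{v:Gv\ge b\}$ is a meet semi-sublattice.*

**Theorem 1.2** ([5], Theorems 1.3 and 1.4). *Suppose (M1) and (C2) hold with $c=0$. Then $X$ is nonsingular, so that $v\mapsto Xv$ maps the meet semi-sublattice*
$$V=\{v:Xv\ge0,\ q+Yv\ge0\}\tag{1.1}$$
*onto $F(q,M)$. If $V$ is nonempty, it has a least element, whose image solves $(q,M)$.*

For general $c$ and nonsingular $X$, the linear map is replaced in [5, Section 2.3] by the projective map
$$v\mapsto \frac{Xv}{1-c^Tv}.\tag{1.2}$$
Examples of order two in [5] show that the resulting theory reaches matrices outside $\mathcal C$. In fact, (M1) and (C2) can be satisfied whenever the problem has a nondegenerate vertex solution [13]. These results leave open whether the denominator in (1.2) could be removed by adding a moderate number of variables.

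Our aims are (1) to show that it cannot, if the affine image of the semi-sublattice is to be the whole feasible set, and (2) to show that this remains so when nonlinear convex constraints and a coarse approximation of the feasible set are allowed. The statements are Theorem 2.9 and Corollary 2.10.

The usual lower bounds for extended formulations do not decide this question. Our feasible sets have at most $2n$ facets, and extension complexity is unchanged by projective isomorphisms (see [8]). Kaibel and Walter [10] obtained exponential bounds under a different restriction, namely that the extension be a simple polytope. Litvak, Rudelson and Tomczak-Jaegermann [11] found convex bodies far from all projections of polytopes with few facets, and Rudelson [14] found unconditional ones. Our question runs in the opposite direction, since the polytope with few facets is the body to be represented.

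The closest earlier work known to us is that of Figiel and Johnson [7] on the lack of unconditional structure in large sections of a cube. It suggested our example and the final comparison of $\ell_1$-norms. Unconditional bodies correspond to a special kind of semi-sublattice, in which every coordinate can be lowered independently of the others. In a general semi-sublattice the coordinates are coupled, and Section 2.3 supplies the additional argument which this requires.

Our notation is as follows. The vector of ones is $e$, the $j$th row of a matrix $A$ is $A_j$, and $y_J$ is the restriction of a vector $y$ to an index set $J$. An unmarked norm is Euclidean. The uniform probability measure on a cube $\{\pm1\}^D$ is $\mu$. For $\xi$ uniform on a cube, we use the standard inequalities
$$\Pr(|y^T\xi|>\lambda\|y\|)\le2e^{-\lambda^2/2},\qquad \mathbb E\max_{j\le m}\theta_j^T\xi\le\sqrt{2\ln m},\tag{1.3}$$
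where the $\theta_j$ are unit vectors. We also use the minimax theorem [15] in the following form. If $\mathcal W$ is compact and convex, $\mathcal V$ is convex, both are nonempty and finite-dimensional, and $\phi$ is affine in each argument, then $\inf_{\mathcal V}\max_{\mathcal W}\phi=\max_{\mathcal W}\inf_{\mathcal V}\phi$.

## 2. AFFINE AND PROJECTIVE IMAGES OF SEMI-SUBLATTICES

**2.1. General discussion.** We first observe that, with maps of the form (1.2), every polytope has a small representation.

**Proposition 2.1.** *Every $d$-dimensional polytope with $m$ facets is a projective image of a meet semi-sublattice of $R^{d+1}$ which has a least element and is defined by $m+d+2$ linear inequalities.*

Proof: After a translation, the polytope is $\{y\in R^d:Gy\le e\}$. Let $P=(I,-e)$. For large $t$, each point of the polytope equals $Px$ for some $x\ge0$ with $e^Tx\le t$. The polytope is therefore the image under $P$ of $\{x\ge0:G'x\le e\}$, where $G'$ consists of $GP$ and the row $e^T/t$.

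Choose $c\ge0$ with $G'+ec^T\ge0$, and put
$$L=\{v\ge0:(G'+ec^T)v\le e\}.$$
This is a meet semi-sublattice with least element $0$. Its last inequality forces $c^Tv<1$. The map $x=v/(1-c^Tv)$, with inverse $v=x/(1+c^Tx)$, takes $L$ onto $\{x\ge0:G'x\le e\}$. $\square$

Throughout the rest of the paper, $d=4^k$ with $k\ge1$, and $U$ is the Sylvester–Hadamard matrix of order $d$ divided by $\sqrt d$. Thus $U$ is orthogonal and has entries $\pm1/\sqrt d$. We put
$$K=\{y\in R^d:\|y\|_\infty\le1,\ \|Uy\|_\infty\le1\}.$$

**Example 2.2.** Let $n=2d$ and
$$q=e,\qquad M=-\begin{pmatrix}I+U&I-U\\ I-U&I+U\end{pmatrix}.$$
Conditions (M1) and (C2) hold with $X=I$, $Y=M-ee^T\le0$, $c=r=e$ and $s=0$. Writing $x=(x',x'')$ and taking absolute values componentwise, we have
$$F(q,M)=\{x\ge0:\ x'+x''+|U(x'-x'')|\le e\}.$$

The set (1.1) is $V=\{v\ge0:(1-e^Tv)e+Mv\ge0\}$. Adding rows $i$ and $d+i$ gives $v_i+v_{d+i}\le1-e^Tv$, so $e^Tv<1$ on $V$. Hence (1.2) is a bijection of $V$ onto $F(q,M)$.

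The linear map $x\mapsto x'-x''$ takes $F(q,M)$ onto $K'=\{y:|y|+|Uy|\le e\}$, and
$$\tfrac12K\subseteq K'\subseteq K.\tag{2.1}$$
This is the problem for which we shall prove the lower bound. $\square$

**Remark.** No matrix $M$ with $Mg>0$ for some $g>0$ could serve as the example, because one extra variable then suffices for an affine representation. Write $F(q,M)=\{x:Gx\ge b\}$ with $G=\binom IM$, so that $Gg>0$. Let $\bar x$ be a boundary point of this set, and choose $c$ with $G-Ggc^T\le0$. Put
$$\pi(v,t)=\bar x+v+(t-c^Tv)g .$$
Then $\{(v,t):v\ge0,\ G\pi(v,t)\ge b\}$ is a meet semi-sublattice by Proposition 1.1, and $\pi$ maps it onto $F(q,M)$. A constraint active at $\bar x$ forces $t\ge0$, so the origin is its least element.

**2.2. Conservative matrices.** The proof will use the affineness of the map through one fact: the same linear function is bounded both above and below on the semi-sublattice. We now express this fact by a Z-matrix.

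**Definition 2.3.** A Z-matrix $A$ is *conservative* if $e^TA=0$. For such a matrix we define the seminorm
$$|u|_A=\tfrac12\|Au\|_1=\sum_j(A_ju)^+=\sum_j(A_ju)^-.$$

The diagonal of a conservative matrix is non-negative.

**Lemma 2.4.** *Let $A$ be conservative. If finitely many vectors satisfy $Av+\beta\ge0$, then so does their meet $u$. If also $\beta\ge0$, then $|u|_A\le e^T\beta$.*

Proof: The first assertion follows from Proposition 1.1. If $\beta\ge0$, it gives $(A_ju)^-\le\beta_j$ for every $j$. $\square$

The next lemma is a two-sided form of the representation of semi-sublattices by inequalities with one positive coefficient (see Veinott [16]).

**Lemma 2.5.** *Let $L\subseteq R^N$ be a nonempty convex meet semi-sublattice. Let $f\in R^N$ have components of both signs, and suppose $f^T(v-v')\le2$ for all $v,v'\in L$. Then there are a conservative matrix $A$ and a vector $\beta$ such that*
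$$Av+\beta\ge0\ \text{ for } v\in L,\qquad e^T\beta\le2,\tag{2.2a}$$
$$|f^Tu|\le|u|_A\ \text{ for all } u\in R^N.\tag{2.2b}$$

Proof: Let $P=\{j:f_j>0\}$ and $Q=\{k:f_k<0\}$. Let $\mathcal W$ be the set of non-negative $P\times Q$ matrices whose $k$th column sums to $|f_k|$ for each $k$. For $W\in\mathcal W$ and a family $(v^j)_{j\in P}$ of points of $L$, put
$$\phi=\sum_{j\in P}\Big(f_jv^j_j-\sum_{k\in Q}W_{jk}v^j_k\Big).$$
If $\hat v\in L$ is the meet of the family, then
$$\max_{W\in\mathcal W}\phi=\sum_{j\in P}f_jv_j^j-\sum_{k\in Q}|f_k|\hat v_k\ \ge\ f^T\hat v\ \ge\ \inf_{v\in L}f^Tv .$$
By the minimax theorem, a single $W$ satisfies $\phi\ge\inf_Lf^Tv$ for all families.

For this $W$ and $j\in P$, define
$$A_jv=f_jv_j-\sum_{k\in Q}W_{jk}v_k,\qquad \beta_j=-\inf_{v\in L}A_jv .$$
Since the $v^j$ vary independently, the $\beta_j$ are finite and $\sum_{P}\beta_j\le-\inf_Lf^Tv$. The rows $A_j$, $j\in P$, sum to $f^T$.

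The same construction for $-f$ gives rows $A_k$, $k\in Q$, which sum to $-f^T$, with $\sum_Q\beta_k\le\sup_Lf^Tv$. Let all other rows of $A$ and components of $\beta$ be zero. Then $A$ is conservative and (2.2a) holds. Each of $f^Tu$ and $-f^Tu$ is a sum of some components of $Au$, which gives (2.2b). $\square$

**2.3. Meets over half-cubes.** We shall take meets of vectors indexed by points of a discrete cube. The first lemma lets us arrange that every coordinate attains its minimum at many points. Its proof adapts the dual argument for semi-discrete transportation problems (see [1]).

**Lemma 2.6.** *Let $\Omega\subseteq\{\pm1\}^D$. For $i$ in a finite nonempty set $\mathcal I$, let $\Omega_i\subseteq\Omega$ satisfy $\mu(\Omega_i)\ge\theta>0$, and let $g_i:\Omega_i\to[-\lambda,\lambda]$. Then there is a function $b:\Omega\to[0,2\lambda]$ such that each $g_i+b$ attains its minimum over $\Omega_i$ on a set of measure at least $\delta=\theta/(2|\mathcal I|)$.*

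Proof: For $z\in R^{\mathcal I}$, put
$$b_z(\xi)=\max\Big\{0,\ \max_{i:\,\xi\in\Omega_i}(z_i-g_i(\xi))\Big\},\qquad \phi(z)=\int_\Omega b_z\,d\mu-\delta\sum_iz_i .$$
With $t=\max_iz_i$, we have
$$\phi(z)\ge\theta(t-\lambda)^+-\theta t/2\ge-\theta\lambda .$$
Being convex, piecewise linear and bounded below, $\phi$ has a minimizer $z$. Let $b=b_z$. Then $g_i+b\ge z_i$ on $\Omega_i$.

The one-sided derivative of $\phi$ in the direction of the $i$th unit vector is
$$\mu\{\xi\in\Omega_i:g_i(\xi)+b(\xi)=z_i\}-\delta .$$
It is non-negative, which proves the assertion about minima.

The derivative in the direction $-e$ is $\theta/2-\mu\{b>0\}$, and it too is non-negative. Hence $b$ vanishes somewhere on each $\Omega_i$. Thus $z_i\le\lambda$ for all $i$, and $b\le2\lambda$. $\square$

The second lemma is a known consequence of Shearer's entropy argument [3]. Entropy and random restrictions were used to bound the size of linear programs in [2].

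**Lemma 2.7.** *Let $\xi$ be uniform on a subset of $\{\pm1\}^D$ of measure at least $e^{-t}$, and let $\eta$ be uniform on $\{\pm1\}^D$. Let $J$ be a random subset of $D$, independent of both, with $\Pr(a\in J)\le\rho$ for every $a$. Then the total variation distance between $(J,\xi_J)$ and $(J,\eta_J)$ is at most $\sqrt{\rho t/2}$.*

Proof: Order $D$, let $H$ denote entropy, and put
$$\delta_a=\ln2-H(\xi_a\mid\xi_{a'},\,a'<a).$$
The $\delta_a$ are non-negative and have sum at most $t$. Conditioning does not increase entropy, so for each fixed $J$ the chain rule gives
$$|J|\ln2-H(\xi_J)\le\sum_{a\in J}\delta_a .$$
The mean of the left side over $J$ is the relative entropy of the two distributions, which is therefore at most $\rho t$. Pinsker's inequality completes the proof. $\square$

We come to the main lemma. For $\Omega\subseteq\{\pm1\}^D$, $a\in D$ and $\sigma=\pm1$, write $\Omega^{a\sigma}=\{\xi\in\Omega:\xi_a=\sigma\}$. The point of the estimate is that the number of terms on the left does not appear on the right.

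**Lemma 2.8.** *Let $D\neq\emptyset$, $\Omega\subseteq\{\pm1\}^D$, $p:\Omega\to R^N$ and $\ell\ge\ln(2N)$. Suppose that each component $p_j$ attains its minimum over each $\Omega^{a\sigma}$ on a set of measure at least $e^{-\ell}$. Let $u^{a\sigma}$ be the meet of the vectors $p(\xi)$, $\xi\in\Omega^{a\sigma}$. If $B$ is conservative and $Bp(\xi)+\beta\ge0$ for all $\xi\in\Omega$, then*
$$\sum_{a\in D}|u^{a+}-u^{a-}|_B\le256\,\ell\; e^T\beta .$$

Proof: Write $w(v)=Bv+\beta$. At any meet of vectors $p(\xi)$, the components of $w$ are non-negative and sum to $e^T\beta$. Let $u$ be the meet of all the $p(\xi)$, and put
$$\Gamma_j=\{(a,\sigma):u_j^{a\sigma}>u_j\}.$$
If $(a,\sigma)\notin\Gamma_j$, then $u^{a\sigma}-u$ is non-negative with $j$th component zero, so $B_j(u^{a\sigma}-u)\le0$. In every case $B_j(u^{a\sigma}-u)\le w_j(u^{a\sigma})$. Consequently
$$\sum_a|u^{a+}-u^{a-}|_B\le\sum_{a,\sigma}|u^{a\sigma}-u|_B\le\sum_j\sum_{(a,\sigma)\in\Gamma_j}w_j(u^{a\sigma}).\tag{2.3}$$

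The minimizers of $p_j$ over $\Omega$ include those over some $\Omega^{a\sigma}$, so they have measure at least $e^{-\ell}$. They all satisfy $\xi_a=-\sigma$ for each $(a,\sigma)\in\Gamma_j$. Hence the pairs in $\Gamma_j$ have distinct indices $a$, which we call *critical for $j$*, and $|\Gamma_j|\le\ell/\ln2\le2\ell$.

Let $J$ contain each element of $D$ independently with probability $\rho=1/(16\ell)$, and let $\eta$ be an independent uniform point of the cube. Define $\psi_j(J,\eta_J)$ to be the value of $w_j$ at the meet of
$$\{p(\xi):\xi\in\Omega,\ \xi_J=\eta_J\},$$
or zero if this set is empty. Then $\psi_j\ge0$ and $\sum_j\psi_j\le e^T\beta$. By (2.3), it suffices to prove
$$\mathbb E\psi_j\ge\frac{\rho}{16}\sum_{(a,\sigma)\in\Gamma_j}w_j(u^{a\sigma})\quad\text{for each } j.\tag{2.4}$$

Fix $j$. For $(a,\sigma)\in\Gamma_j$, consider the event that $a$ is the only critical index in $J$ and $\eta_a=\sigma$. These events are disjoint, and each has probability at least $\frac\rho2(1-2\ell\rho)\ge\frac\rho4$.

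Fix one such pair and condition on its event. Then $J=\{a\}\cup J'$, where $J'$ contains each noncritical index independently with probability $\rho$, and $\eta_{J'}$ is uniform. Put $\omega=w_j(u^{a\sigma})$ and, for $\zeta\in\{\pm1\}^{J'}$,
$$\chi(J',\zeta)=\min\{\omega,\ \psi_j(\{a\}\cup J',(\sigma,\zeta))\}.$$
Inequality (2.4) will follow from
$$\mathbb E\,\chi(J',\eta_{J'})\ge\omega/4.\tag{2.5}$$

Let $E_k$ be the set of minimizers of $p_k$ over $\Omega^{a\sigma}$. Let $\Phi_k$ be the set of points $\xi$ of the cube for which, with probability greater than $1/2$ over $J'$, no point of $E_k$ agrees with $\xi$ on $J'$. By Lemma 2.7, if $\xi$ is uniform on any set of measure at least $e^{-2\ell}$, then $(J',\xi_{J'})$ is within distance $1/4$ of $(J',\eta_{J'})$.

It follows that $\mu(\Phi_k)<e^{-2\ell}$. Otherwise the distributions arising from $\Phi_k$ and from $E_k$ would be within distance $1/2$ of each other. But the event that no point of $E_k$ agrees with $\xi$ on $J'$ has probability greater than $1/2$ under the first distribution and zero under the second. Therefore the set $E=E_j\setminus\bigcup_k\Phi_k$ satisfies
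$$\mu(E)\ge e^{-\ell}-Ne^{-2\ell}\ge\tfrac12e^{-\ell}\ge e^{-2\ell}.$$

Take $\xi\in E$, and let $u'$ be the meet of $p$ over the points of $\Omega^{a\sigma}$ which agree with $\xi$ on $J'$. Then $u^{a\sigma}\le u'\le p(\xi)$, and all three vectors have the same $j$th component. Hence
$$w_j(u')=w_j(p(\xi))+\sum_{k\ne j}|B_{jk}|\,(p_k(\xi)-u'_k),$$
$$\omega=w_j(p(\xi))+\sum_{k\ne j}|B_{jk}|\,(p_k(\xi)-u^{a\sigma}_k).$$
All terms are non-negative, and $w_j(u')\le\omega$, so $\chi(J',\xi_{J'})=w_j(u')$. Since $\xi\notin\Phi_k$, we have $u'_k=u_k^{a\sigma}$ with probability at least $1/2$, for each $k$. Comparing terms gives
$$\mathbb E_{J'}\,\chi(J',\xi_{J'})\ge\omega/2 .$$
Now average over $\xi\in E$. As $0\le\chi\le\omega$, replacing $\xi$ by $\eta$ changes the mean by at most $\omega/4$. This proves (2.5). $\square$

**2.4. The lower bound.** We can now prove the main theorem. From a representation of $K$ we shall construct many vectors $y^a$, each with a substantial $a$th component. Such a vector has a large $\ell_1$-norm after multiplication by $U$, while Lemma 2.8 bounds the sum of these norms.

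**Theorem 2.9.** *There is an absolute constant $c_0>0$ with the following property. Let $\alpha\ge1$, let $L\subseteq R^N$ be a convex meet semi-sublattice, and let $\pi:R^N\to R^d$ be an affine map such that*
$$\alpha^{-1}K\subseteq\pi(L)\subseteq K .$$
*Then*
$$(\ln N)^3\ge c_0\,\frac{\sqrt d}{\alpha^2\ln(2d)} .$$

Proof: Let $T$ be the linear part of $\pi$. Since $\pi(L)$ has dimension $d$, we have $N\ge d$. Choose $y^0$ such that neither $y^0$ nor $Uy^0$ has a zero component. Append to $L$ two coordinates which are identically zero, and append to $T$ the columns $y^0$ and $-y^0$. This at most doubles $\ln N$. We may thus assume that $N\ge d+2\ge6$ and that every row of $T$ and of $UT$ has entries of both signs. Put $\Lambda=\ln N$.

Lemma 2.5 provides conservative matrices $A^a$ and $B^i$ $(1\le a,i\le d)$, each satisfying (2.2a) with its own vector $\beta$, such that
$$|T_au|\le|u|_{A^a},\qquad |(UT)_iu|\le|u|_{B^i}\qquad\text{for all }u\in R^N.\tag{2.6}$$

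*Step 1: Linearization.* For $\xi\in\{\pm1\}^d$ we have $\|U\xi\|_\infty\ge1$. We may therefore choose $v(\xi)\in L$ with
$$\pi(v(\xi))=\frac{\xi}{\alpha\|U\xi\|_\infty}.$$
Let $S=\mathbb E[v(\xi)\xi^T]$ for uniform $\xi$, and denote the $a$th column of $S$ by $S^a$. Every diagonal entry of $TS$ equals
$$\gamma=\mathbb E\frac1{\alpha\|U\xi\|_\infty},\qquad\text{and}\qquad \frac1{\alpha\sqrt{2\ln(2d)}}\le\gamma\le1\tag{2.7}$$
by (1.3) and Jensen's inequality.

For $J\subseteq\{1,\dots,d\}$, define
$$\nu(A,J)=\sum_j\|(A_jS)_J\| .$$
Let $A$ be any of the matrices $A^a,B^i$. The vector $w(\xi)=Av(\xi)+\beta$ is non-negative, its components have constant sum at most $2$, and $A_jS=\mathbb E[w_j(\xi)\xi^T]$. Choosing unit vectors $\theta_j$ with $A_jS\theta_j=\|A_jS\|$, we obtain
$$\nu(A,\{1,\dots,d\})=\mathbb E\sum_jw_j(\xi)\,\theta_j^T\xi\le2\,\mathbb E\max_j\theta_j^T\xi\le2\sqrt{2\Lambda}.\tag{2.8}$$

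Set
$$\lambda=4\sqrt\Lambda,\qquad \varepsilon=\frac{\gamma}{10\lambda},\qquad \kappa=\frac{\varepsilon^2}{10^4\Lambda}=\frac{\gamma^2}{1.6\cdot10^7\Lambda^2}.$$
In view of (2.7), the theorem will follow from
$$\kappa\sqrt d\le4096\,\Lambda.\tag{2.9}$$
This is clear if $\kappa d<20$, so we assume $\kappa d\ge20$.

*Step 2: Selection of indices.* Place each of $1,\dots,d$ independently in a set $D_1$ with probability $\kappa$, in a set $D_2$ with probability $2\kappa$, and otherwise in neither. Let $D_0=D_1\cup D_2$. By (2.8) and Jensen's inequality,
$$\mathbb E\,\nu(A,D_0)\le\sqrt{24\kappa\Lambda}\le\varepsilon/20$$
for each of our matrices.

Call $a$ *bad* if $a\in D_1$ and $\nu(A^a,D_0\setminus\{a\})>\varepsilon$. These two conditions are independent, so $a$ is bad with probability at most $\kappa/20$. The inequalities of Markov and Chebyshev give
$$\Pr(\text{more than }\kappa d/4\text{ indices are bad})\le\tfrac15,\qquad \Pr(|D_1|<\kappa d/2)\le\tfrac15,$$
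$$\Pr\Big(\sum_i\nu(B^i,D_0)>\varepsilon d\Big)\le\tfrac1{20}.$$

Let $m$ be an integer with $2N\le2^m\le4N$. For each $j$, list the indices $a$ in order of decreasing $|S_{ja}|$. Among the first $t$ indices of this list, let $\Delta_t$ be the number in $D_1$ minus the number in $D_2$. Then $2^{\Delta_t}$ is a non-negative martingale with initial value $1$. By the maximal inequality,
$$\Pr(\max_t\Delta_t>m)\le2^{-m-1}\le\frac1{4N}.$$

The probabilities of all these exceptional events, the last taken for every $j$, sum to at most $0.7$. Fix an outcome in which none occurs, and let $D$ consist of the members of $D_1$ which are not bad. Then
$$|D|\ge\frac{\kappa d}4,\qquad \nu(A^a,D_0\setminus\{a\})\le\varepsilon\ \ (a\in D),\qquad \sum_i\nu(B^i,D_0)\le\varepsilon d.\tag{2.10}$$

Define $h\in R^N$ by $h_j=\|(S_j)_{D_2}\|$. In the list for $j$, the $(m+t)$th member of $D_1$ is preceded by the $t$th member of $D_2$. Let $R_j$ consist of those of the first $m$ members of $D_1$ which lie in $D$. It follows that
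$$|R_j|\le m,\qquad \|(S_j)_{D\setminus R_j}\|\le h_j.\tag{2.11}$$
For conservative $A$, the triangle inequality gives
$$A_jh=A_{jj}h_j-\sum_{k\ne j}|A_{jk}|h_k\le\|(A_jS)_{D_2}\| .$$
Hence
$$\|Ah\|_1=2\sum_j(A_jh)^+\le2\nu(A,D_2).\tag{2.12}$$

*Step 3: Construction of the vectors $p(\xi)$.* Consider the vectors
$$(A^a_jS)_{D\setminus\{a\}}\ \ (a\in D),\qquad (B^i_jS)_D,\qquad (S_j)_{D\setminus R_j}$$
for all $i$ and $j$, extended by zeros to vectors indexed by $D$. There are at most $3N^2$ of them. Let $\Omega$ be the set of $\xi\in\{\pm1\}^D$ such that $|\sum_{a}y_a\xi_a|\le\lambda\|y\|$ for each of these vectors $y$. By (1.3),
$$1-\mu(\Omega)\le6N^{-6}\le\frac1{16N}.$$

We apply Lemma 2.6. Its indices are the triples $(j,a,\tau)$ with $1\le j\le N$, $a\in D$ and $\tau\in\{\pm1\}^{R_j\cup\{a\}}$. There are at most $8N^3$ triples. To each we associate the set of points of $\Omega$ which agree with $\tau$. This set has measure at least
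$$2^{-m-1}-\frac1{16N}\ge\frac1{16N}.$$
We also associate to the triple the function
$$g(\xi)=h_j^{-1}\sum_{a'\in D\setminus R_j}S_{ja'}\xi_{a'} .$$
If $h_j=0$, the sum vanishes by (2.11), and we take $g=0$. In either case $|g|\le\lambda$ on $\Omega$.

Let $b:\Omega\to[0,2\lambda]$ be the function given by the lemma, and put
$$p(\xi)=\sum_{a\in D}\xi_aS^a+b(\xi)h\qquad(\xi\in\Omega).$$
These vectors need not belong to $L$; we shall use only (2.6), which holds throughout $R^N$.

On the set associated with $(j,a,\tau)$, the component $p_j$ differs from $h_j(g+b)$ by a constant. Its minimum there is thus attained on a set of measure at least $1/(256N^4)\ge N^{-8}$. For fixed $j$, the set $\Omega^{a\sigma}$ is the union of the sets associated with the triples $(j,a,\tau)$ having $\tau_a=\sigma$. Therefore $p$ satisfies the hypothesis on minima in Lemma 2.8 with $\ell=8\Lambda$. Let $u^{a\sigma}$ be the meets defined there, and put
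$$y^a=T(u^{a+}-u^{a-})\qquad(a\in D).$$

*Step 4: A lower estimate.* Fix $a\in D$ and $\sigma$. For $\xi\in\Omega^{a\sigma}$, the definition of $\Omega$ gives $A^a(p(\xi)-\sigma S^a)+\beta'\ge0$, where
$$\beta'_j=\lambda\|(A^a_jS)_{D\setminus\{a\}}\|+2\lambda|A_j^ah| .$$
Both $D\setminus\{a\}$ and $D_2$ lie in $D_0\setminus\{a\}$. So (2.10) and (2.12) give $e^T\beta'\le5\lambda\varepsilon=\gamma/2$.

Meets commute with translations, and $T_aS^a=\gamma$. By (2.6) and Lemma 2.4,
$$|T_au^{a\sigma}-\sigma\gamma|\le|u^{a\sigma}-\sigma S^a|_{A^a}\le\gamma/2 .$$
Thus the $a$th component of $y^a$ is at least $\gamma$. Since $y^a=U^T(Uy^a)$ and the entries of $U$ are $\pm1/\sqrt d$, we have $\|Uy^a\|_1\ge\gamma\sqrt d$. Hence
$$\sum_{a\in D}\|Uy^a\|_1\ge\frac{\kappa d}{4}\,\gamma\sqrt d.\tag{2.13}$$

*Step 5: An upper estimate.* For each $i$ and all $\xi\in\Omega$, we have $B^ip(\xi)+\beta^i\ge0$, where
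$$\beta^i_j=\lambda\|(B^i_jS)_D\|+2\lambda|B^i_jh| .$$
By (2.10) and (2.12), $\sum_ie^T\beta^i\le5\lambda\varepsilon d=\gamma d/2$. From (2.6) and Lemma 2.8 we obtain
$$\sum_{a\in D}\|Uy^a\|_1\le\sum_i\sum_{a\in D}|u^{a+}-u^{a-}|_{B^i}\le256\cdot8\Lambda\cdot\frac{\gamma d}2=1024\,\Lambda\gamma d .$$
Comparison with (2.13) gives (2.9), and the theorem is proved. $\square$

We now return to the complementarity problem.

**Corollary 2.10.** *Let $(q,M)$ be the problem of order $n$ in Example 2.2, and let $\alpha\ge1$. Let $L\subseteq R^N$ be either a convex meet semi-sublattice or the feasible set of a problem $(q',M')$ with $M'\in\mathcal C$. If an affine map $\pi$ satisfies*
$$\alpha^{-1}F(q,M)\subseteq\pi(L)\subseteq F(q,M),$$
*then, for an absolute constant $c_1>0$,*
$$N\ge\exp\left(\frac{c_1\,n^{1/6}}{(\alpha^2\ln n)^{1/3}}\right).$$

Proof: Theorem 1.2 reduces the second case to the first. Compose $\pi$ with the map $x\mapsto x'-x''$. By (2.1), the image of $L$ lies between $(2\alpha)^{-1}K$ and $K$. Now apply Theorem 2.9 with $d=n/2$. $\square$

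**Remark 1.** The case $\alpha=1$ gives the bound for exact representations. For fixed $0<\delta\le1/4$, the case $\alpha=n^{1/4-\delta}$ gives $\ln N\ge c_1n^{2\delta/3}/\ln^{1/3}n$. The projective representation in Example 2.2, by contrast, is exact and has $n$ variables.

**Remark 2.** The polytope $F(q,M)$ has at most $4^n$ vertices, so it is an affine image of the semi-sublattice $\{v\ge0:e^Tv\le1\}$ in at most $4^n$ variables. We do not know where the true dimension lies between the two bounds, nor whether the exponent $1/4$ is best possible.

**Remark 3.** The corollary concerns representations of the feasible set, such as those on which the theory in [5] rests. It gives no bound for a formulation which need only produce a solution. Indeed, $x=0$ solves Example 2.2.

Our last result applies Theorem 2.9 to systems which need not define semi-sublattices. The fast Walsh–Hadamard transform describes $K$ as a projection of a system with $O(d\log d)$ variables and at most three variables in each inequality. No comparably small system has only two. The proof uses the doubling of variables from [6] and [9].

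**Corollary 2.11.** *Let $P\subseteq R^N$ be defined by linear inequalities, each involving at most two variables. If $\alpha\ge1$ and an affine image of $P$ lies between $\alpha^{-1}K$ and $K$, then*
$$(\ln 2N)^3\ge c_0\,\frac{\sqrt d}{\alpha^2\ln(2d)} .$$

Proof: Introduce vectors $z',z''\in R^N$. Replace each inequality $az_i+bz_j\ge t$ by the pair
$$az'_i+bz'_j\ge t,\qquad -az''_i-bz''_j\ge t\qquad\text{if }ab\le0,$$
and by the pair
$$az'_i-bz''_j\ge t,\qquad -az''_i+bz'_j\ge t\qquad\text{if }ab>0 .$$
Each new inequality has at most one positive coefficient, so the new system defines a convex meet semi-sublattice $L\subseteq R^{2N}$. Averaging each pair shows that $(z'-z'')/2\in P$ for $(z',z'')\in L$. Conversely, $(z,-z)\in L$ for $z\in P$. Thus $P$ is a linear image of $L$, and Theorem 2.9 applies. $\square$
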